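\documentclass[article]{autart}

\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\textsc{Proof}.\hspace{1ex}}{\hfill$\Box$\par}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grank}{grank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\begin{frontmatter}

\title{On the Generic Rank of the Improvement by Redundant Sensors in Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

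\begin{keyword}
Redundant sensors, Kalman filter, Structured systems, Generic rank, Sensor placement.
\end{keyword}

\begin{abstract}
Redundant sensors never increase the steady-state error covariance of a Kalman filter, but they may leave some directions of the state unimproved. This paper asks when such directions are forced by the network and when they are numerical accidents. For independent noise channels, the rank of the covariance reduction is determined in two settings. First, it is computed for almost all noise levels of any fixed controllable and observable plant with an invertible state matrix. Only two obstructions survive: a decoupled subsystem that the new sensors do not see, and a pole whose reciprocal is a pole or a subsystem zero. Second, for arbitrary zero patterns and almost all stabilizable and detectable parameter values, the rank is the maximum weight of a family of disjoint paths and cycles in a graph formed by the network and its mirror image. This formula is evaluated by one assignment problem and contains Hosoe's theorem on controllable subspaces. It shows that in a weakly connected, structurally controllable and observable network with a generically invertible state matrix, one redundant sensor at any state generically improves every direction. Finally, the least number of single-state sensors that generically improve every direction of the posterior estimate is found in closed form for structurally controllable and observable networks. Without observability, finding it is NP-hard.
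\end{abstract}

\end{frontmatter}

\section{Introduction}

Sensors are often added to a network that can already estimate the state of its process. The error covariance of the Kalman filter then drops from $\bar P$ to some $P\le\bar P$. A linear function $\xi^Tx$ of the state is estimated strictly better exactly when $(\bar P-P)\xi\ne0$. Thus the rank of $\bar P-P$ counts the directions that benefit from the new hardware.

When sensor locations are chosen, the designer usually knows which variables interact. The coupling coefficients are less certain, and the noise levels are often only tuning parameters. It is therefore useful to know how much of this rank is decided by the interconnection alone.

\subsection{Related Works}

Ren, Duan, Duan and Shi \cite{ren} studied the full-rank case, which they call overall improvement. For a controllable and observable plant with an invertible state matrix, they proved that $\bar P>P$ if and only if the symplectic matrices of the two Riccati equations share no stable eigenpair. Earlier, Baram and Kailath \cite{baram} studied the corresponding strict inequality with no original sensors under the name estimability, and showed that it differs from observability. Both tests need the numerical values of all the data. They do not say whether a failure persists when the data change.

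Structured systems theory answers questions of this kind for controllability and observability \cite{lin,dion,murota}, and it has been applied to observability of sensor networks \cite{doost}. Hosoe \cite{hosoe} found the generic dimension of the controllable subspace. Poljak \cite{poljak} expressed the same number by disjoint paths in a time-unrolled graph. These results need independent parameters. A Riccati equation contains each parameter twice, in a matrix and in its transpose, and it selects only the stable half of a spectrum.

In statistics, the trek separation theorem of Sullivant, Talaska and Draisma \cite{trek} gives generic ranks of covariance blocks for finite graphical models with an independent parameter on each edge. The device of doubling the graph used below comes from there. An unrolled time-invariant filter repeats every parameter at every time, so that theorem gives only upper bounds. Path bounds can be strict under time invariance, as is known for output controllability \cite{mp}. Reiter et al. \cite{reiter} extended trek separation to the rank of a spectral density over the field of rational functions. The quantity needed here turns out to be the number of stable poles of a rational matrix, which its rank does not determine. To our knowledge, the generic rank of $\bar P-P$ has not been studied.

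\subsection{Contributions}

Throughout, the plant is stabilizable and detectable, and the process noise channels and the original sensor noises are independent.

\begin{enumerate}
\item[1)] \textbf{Almost All Noise Levels:} Under the assumptions of \cite{ren}, \textbf{Theorem \ref{thm:noise}} gives the rank of $\bar P-P$ for every fixed plant, every fixed set of redundant sensors and almost all noise levels. No genericity of the system matrices is needed.

\item[2)] \textbf{Graph Formula:} For arbitrary zero patterns, \textbf{Theorem \ref{thm:graph}} gives the generic ranks of the prior and posterior covariance reductions. Invertibility, controllability and observability are not assumed. \textbf{Corollary \ref{cor:full}} turns the formula into a graph test for overall improvement. \textbf{Theorem \ref{thm:tv}} shows that, from a known initial state, time-varying parameters cannot produce a larger rank.

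\item[3)] \textbf{Optimal Placement:} For structurally controllable and observable networks, \textbf{Theorem \ref{thm:place}} finds a smallest set of single-state sensors that generically improves every direction of the posterior estimate. The problem is NP-hard if observability is dropped.
\end{enumerate}

\textbf{Notation:} $\mathbb D$ is the open unit disc and $\mathbb D^\circ=\mathbb D\setminus\{0\}$. For a rational function $f$, $\ord_\lambda f$ is its order at $\lambda$, which is negative at a pole. For a rational matrix, $T^\sim(z)=T(z^{-1})^T$, and $\delta(T)$ is the number of its poles in $\mathbb D$ with Smith--McMillan multiplicities. $B_\cS$ is a set of columns of an input matrix, $C_\cT$ is a set of rows of an output matrix, and $e_\cI$ is a set of columns of the identity. We write $\omega^\cS=\prod_{j\in\cS}\omega_j$. The generic rank is denoted by $\grank$.

\section{Problem Formulation and Preliminaries}

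\subsection{Modeling Formulation}

The process, the original sensors and the redundant sensors are
\begin{equation}\label{eq:model}
\begin{gathered}
x_k=Ax_{k-1}+Bw_k,\\
\bar y_k=\bar Cx_k+\bar v_k,\qquad \tilde y_k=\tilde Cx_k+\tilde v_k,
\end{gathered}
\end{equation}
where $x_k\in\mathbb R^n$, $w_k\in\mathbb R^q$, $\bar y_k\in\mathbb R^N$ and $\tilde y_k\in\mathbb R^m$. The case $N=0$ is allowed. The three noises are independent, white, zero-mean and Gaussian, with covariances $W$, $V^{-1}$ and $\tilde R>0$, where
\[
W=\diag(\omega_1,\dots,\omega_q),\qquad V=\diag(g_1,\dots,g_N).
\]
The positive numbers $d=(\omega,g)$ are called the \emph{noise levels}. Any given covariances can be brought to this form by factoring and whitening. Put
\[
Q=BWB^T,\quad G_0=\bar C^TV\bar C,\quad G_1=\tilde C^T\tilde R^{-1}\tilde C,
\]
and $G=G_0+G_1$.

\begin{assumption}\label{as:1}
$(A,B)$ is stabilizable and $(A,\bar C)$ is detectable.
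\end{assumption}

The steady-state prior covariances $\bar P,P$ and posterior covariances $\bar\Pi,\Pi$, without and with the redundant sensors, satisfy
\begin{equation}\label{eq:dare}
\begin{aligned}
\bar P&=A\bar\Pi A^T+Q,&\bar\Pi&=(I+\bar PG_0)^{-1}\bar P,\\
P&=A\Pi A^T+Q,&\Pi&=(I+PG)^{-1}P.
\end{aligned}
\end{equation}
The prior and posterior \emph{gaps} are
\[
\Delta_0=\bar P-P,\qquad \Delta_1=\bar\Pi-\Pi,
\]
so that $\Delta_0=A\Delta_1A^T$. We also write $K=(I+\bar PG_0)^{-1}$ and $F=KA$. The matrix $F$ governs the error of the original filter.

\subsection{Problem Statement}

A \emph{pattern} declares each entry of $A,B,\bar C,\tilde C$ to be either zero or a free parameter. The free parameters form a vector $\theta$. Let $\Omega$ be the set of pairs $(\theta,d)$ with $d>0$ for which Assumption \ref{as:1} holds. A property is \emph{generic} if it holds on $\Omega$ outside a relatively closed set of measure zero.

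\begin{problem}\label{pr:1}
For fixed $A,B,\bar C,\tilde C$, find the rank of the gap for almost all noise levels.
\end{problem}

\begin{problem}\label{pr:2}
For a given pattern, find the generic ranks of $\Delta_0$ and $\Delta_1$.
\end{problem}

\begin{problem}\label{pr:3}
For a given pattern of $A,B,\bar C$, find the fewest redundant sensors, each measuring one state, for which $\Delta_1>0$ generically.
\end{problem}

Problem \ref{pr:3} uses $\Delta_1$ because $\Delta_0>0$ holds exactly when $\Delta_1>0$ and $A$ is invertible.

\subsection{Preliminaries}

\begin{lemma}\label{lem:ric}(See \cite{lr,ksh})
Under Assumption \ref{as:1}, each equation in \eqref{eq:dare} has a unique positive semidefinite solution. It is the unique stabilizing solution, so $F$ and $(I+PG)^{-1}A$ are Schur stable. Moreover, $\bar P\ge P$, and the map $X\mapsto(I+XG_0)^{-1}X$ is monotone on positive semidefinite matrices.
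\end{lemma}

The linearization of the first equation at $\bar P$ is $X\mapsto X-(AK)X(AK)^T$, which is invertible. By the implicit function theorem, $\bar P$ is real analytic in the data. The same holds for $P$.

\begin{lemma}\label{lem:mcm}(See \cite{kailath})
The multiplicity of $\lambda$ as a pole of a rational matrix is the largest value of $-\ord_\lambda$ over its minors, including the empty minor $1$. For an observable realization, the finite poles are the eigenvalues of the state matrix restricted to the reachable subspace, with the same multiplicities.
\end{lemma}

\begin{lemma}\label{lem:eg}(Egerv\'ary, see \cite{schrijver})
Let a digraph with integer edge weights $\tau$ have a cover of all vertices by disjoint cycles. The maximum weight of such a cover is the minimum of $\sum_v(t_v^+-t_v^-)$ over integers satisfying $t_{v'}^+-t_v^-\ge\tau(v\to v')$ on every edge. It can be computed in time cubic in the number of vertices.
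\end{lemma}

\begin{lemma}\label{lem:gcd}
Let $h\neq0$ be a greatest common divisor (gcd) of $\mu_1,\dots,\mu_k\in\mathbb R[\eta,z,z^{-1}]$, where $\eta$ is a vector of indeterminates. There is a nonzero polynomial $\rho$ such that, at each real $\eta$ with $\rho(\eta)\ne0$, one has $\min_i\ord_\lambda\mu_i=\ord_\lambda h$ for all $\lambda\neq0$.
\end{lemma}

\begin{proof}
The ring has unique factorization, so $h$ remains a gcd in its localization $\mathbb R(\eta)[z,z^{-1}]$, which is a principal ideal domain. Clearing denominators in a B\'ezout identity gives $\sum_ic_i\mu_i=\rho h$ with $c_i\in\mathbb R[\eta,z,z^{-1}]$. Together with $h\mid\mu_i$, this proves the claim.
\end{proof}

\section{The Effects of Redundant Sensors for Almost All Noise Levels}

This section first converts the rank of the gap into a count of poles. Assumption \ref{as:1} is in force. The first lemma is a subspace form of the tests in \cite{ren,baram}, and it allows singular $A$.

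\begin{lemma}\label{lem:image}
Let $\cV$ be the reachable subspace of $(F,\bar\Pi\tilde C^T)$. Then $\im\Delta_1=\cV$ and $\im\Delta_0=A\cV$. In particular, neither image depends on $\tilde R$.
\end{lemma}

\begin{proof}
Let $K_1=(I+PG)^{-1}$. Since $\bar\Pi=K\bar P$ and $\Pi=PK_1^T$,
\begin{align*}
\Delta_1&=K(\Delta_0+\bar PG_1P)K_1^T\\
&=F\Delta_1(K_1A)^T+\bar\Pi G_1\Pi .
\end{align*}
Iterating and using stability gives $\im\Delta_1\subseteq\cV$.

For the converse, let $\Pi'=(I+PG_0)^{-1}P$. Then $\Delta_1$ is the sum of the positive semidefinite matrices
\begin{align*}
\bar\Pi-\Pi'&=K\Delta_0(I+G_0P)^{-1},\\
\Pi'-\Pi&=\Pi'\tilde C^T(\tilde R+\tilde C\Pi'\tilde C^T)^{-1}\tilde C\Pi'.
\end{align*}
If $\Delta_1\xi=0$, both annihilate $\xi$. The first gives $\xi^TK\Delta_0=0$, and hence $\xi^TF\Delta_1F^T\xi=0$. The two together give $\tilde C\bar\Pi\xi=\tilde C\Pi'\xi=0$. Thus $\ker\Delta_1$ is $F^T$-invariant and lies in $\ker\tilde C\bar\Pi$, so it lies in $\cV^\perp$. Finally, $\im(A\Delta_1A^T)=A\im\Delta_1$ because $\Delta_1\ge0$.
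\end{proof}

The pair in Lemma \ref{lem:image} still contains the Riccati solution. To remove it, consider the linear equations
\begin{equation}\label{eq:mirror}
\begin{aligned}
x&=z^{-1}Ax+Bw,& w&=WB^Tp,\\
p&=zA^Tp+\bar C^Ty+\tilde C^Tu,\quad& y&=-V\bar Cx .
\end{aligned}
\end{equation}
Write them as $L(z)\operatorname{col}(x,p,w,y)=Eu$ with $L=I-M(z)$. Let $H(z)$ be the transfer matrix from $u$ to $x$.

\begin{lemma}\label{lem:poles}
One has
\begin{equation}\label{eq:detL}
\det L=\det(I-z^{-1}F)\det(I-zF)/\det K.
\end{equation}
Every pole of $H$ in $\mathbb D$ is an eigenvalue of $F$, and
\begin{equation}\label{eq:count}
\rank\Delta_\sigma=\delta(z^{-\sigma}H),\qquad\sigma=0,1.
\end{equation}
\end{lemma}

\begin{proof}
Eliminating $w$ and $y$ leaves the matrix
\[
L_2=\begin{bmatrix}I-z^{-1}A&-Q\\G_0&I-zA^T\end{bmatrix},
\]
with $\det L_2=\det L$. Let $\hat F=(AK)^T$, which has the same characteristic polynomial as $F$. From \eqref{eq:dare} and $K^T=I-G_0\bar\Pi$, one obtains the triangularization familiar from smoothing theory \cite{ksh}:
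\begin{multline}\label{eq:tri}
\begin{bmatrix}K&\bar\Pi\\0&I\end{bmatrix}L_2
\begin{bmatrix}I&z\bar\Pi A^T\\0&I\end{bmatrix}\\
=\begin{bmatrix}I-z^{-1}F&0\\G_0&I-z\hat F\end{bmatrix}.
\end{multline}
This proves \eqref{eq:detL}. Solving for $x$ gives
\begin{align*}
z^{-1}H={}&U(z)(zI-F)^{-1}\bar\Pi\tilde C^T\\
&+\bar\Pi A^T(I-z\hat F)^{-1}\tilde C^T,
\end{align*}
where $U(z)=I-z\bar\Pi A^T(I-z\hat F)^{-1}G_0=\sum_kU_kz^k$. The $U_k$ decay geometrically. Put $U_F=\sum_kU_kF^k$. Since $(z^kI-F^k)(zI-F)^{-1}=\sum_{i<k}z^iF^{k-1-i}$, the matrix $z^{-\sigma}H$ differs from
\[
U_F(zI-F)^{-1}F^{1-\sigma}\bar\Pi\tilde C^T
\]
by a function analytic in $\mathbb D$.

We claim that $(F,U_F)$ is observable. Suppose $F\xi=\lambda\xi$, $\xi\ne0$ and $U_F\xi=U(\lambda)\xi=0$. Then $\lambda\ne0$ because $U(0)=I$. Put $p=-(I-\lambda\hat F)^{-1}G_0\xi$, so that $\xi+\lambda\bar\Pi A^Tp=U(\lambda)\xi=0$. By \eqref{eq:tri}, $L_2(\lambda)\operatorname{col}(0,p)=0$. Hence $B^Tp=0$ and $A^Tp=\lambda^{-1}p$. Stabilizability forces $p=0$, and then $\xi=0$, a contradiction.

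By Lemma \ref{lem:mcm}, $\delta(z^{-\sigma}H)=\dim F^{1-\sigma}\cV$. Since $K$ is invertible, Lemma \ref{lem:image} gives \eqref{eq:count}.
\end{proof}

Next we compute the minors of $H$. For $|\cI|=|\cJ|$, Cramer's rule gives
\begin{equation}\label{eq:cramer}
\det H_{\cI\cJ}=\mu_{\cI\cJ}/\det L,
\end{equation}
where $\mu_{\cI\cJ}$ is the determinant of $L$ with the columns of $x_i$, $i\in\cI$, replaced by $E_\cJ$. In particular, $\mu_{\emptyset\emptyset}=\det L$.

The row of $w_j$ is a unit row plus $\omega_j$ times a row free of $d$, and similarly for $y_l$ and $g_l$. Expand in these rows. The coefficient of $\omega^\cS g^\cT$ is a determinant that splits into two diagonal blocks. One has rows $(x,y_\cT)$ and columns $(x_{\cI^c},w_\cS)$. The other has rows $(p,w_\cS)$ and columns $(p,y_\cT,u_\cJ)$. It vanishes unless both are square. Therefore
\begin{equation}\label{eq:expand}
\mu_{\cI\cJ}=\sum_{|\cS|=|\cT|+|\cI|}\pm\,\omega^\cS g^\cT\,\alpha_{\cS\cT\cI}\,\beta_{\cS\cT\cJ},
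\end{equation}
where
\begin{align*}
\alpha_{\cS\cT\cI}(z)&=\det\begin{bmatrix}I-z^{-1}A&B_\cS\\ \bar C_\cT&0\\ e_\cI^T&0\end{bmatrix},\\
\beta_{\cS\cT\cJ}(z)&=\det\begin{bmatrix}I-zA&B_\cS\\ \bar C_\cT&0\\ \tilde C_\cJ&0\end{bmatrix}.
\end{align*}

Let $\bar T=\bar C(I-z^{-1}A)^{-1}B$, $\tilde T=\tilde C(I-z^{-1}A)^{-1}B$ and $a(z)=\det(I-z^{-1}A)$.

\begin{definition}
Join noise channel $j$ and original sensor $l$ if $\bar T_{lj}\not\equiv0$. A \emph{block} is a connected component of this bipartite graph that has an edge. A block is \emph{touched} if it contains a noise channel whose column in $\tilde T$ is not identically zero.
\end{definition}

Eliminating $x,p,y$ from \eqref{eq:mirror} gives
\begin{gather}
H=(I-z^{-1}A)^{-1}B(I+W\bar T^\sim V\bar T)^{-1}W\tilde T^\sim,\label{eq:H}\\
\det L=a\,a^\sim\textstyle\prod_b\phi_b,\label{eq:fact}
\end{gather}
where $b$ runs over the blocks and $\phi_b=\det(I+W_b\bar T_b^\sim V_b\bar T_b)$. In the next lemma, $\mathbb F=\mathbb R(z)$ for numerical matrices and $\mathbb F=\mathbb R(\theta,z)$ for a pattern.

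\begin{lemma}\label{lem:block}
Each $\phi_b$ is irreducible in $\mathbb F[d]$ and involves every noise level of its block. If $b$ is touched, then $(\det L/\phi_b)H$ is not polynomial in $d$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\phi_b$ has degree at most one in each variable, constant term $1$ and no linear terms. The coefficient of $\omega_jg_l$ is $\bar T_{lj}\bar T_{lj}^\sim$, so every variable of the block occurs. Suppose $\phi_b=f_1f_2$, with both constant terms equal to $1$. The factors involve disjoint sets of variables and have no linear terms. If $j$ and $l$ are joined, then $\omega_j$ and $g_l$ occur in the same factor, since otherwise the coefficient of $\omega_jg_l$ would vanish. By connectedness, one factor is $1$.

If $b$ is touched, choose $j$ in $b$ with a nonzero column $\tilde T_j$, and choose $l$ joined to $j$. Set all variables except $\omega_j,g_l$ to zero. By \eqref{eq:H} and \eqref{eq:fact}, $(\det L/\phi_b)H$ becomes
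\[
\frac{a\,a^\sim\,\omega_j}{1+\omega_jg_l\bar T_{lj}\bar T_{lj}^\sim}\,(I-z^{-1}A)^{-1}B_j\tilde T_j^\sim ,
\]
which is not a polynomial.
\end{proof}

Let $\chi\in\mathbb R[z,z^{-1}]$ be a gcd of all products $\alpha_{\cS\cT\cI}\beta_{\cS\cT\cJ}$ in \eqref{eq:expand}, over all $\cI,\cJ$. Let $\varepsilon$ be the number of its zeros in $\mathbb D^\circ$, with multiplicity. Let $Z$ be the finite set of nonzero roots of those $\alpha_{\cS\cT\emptyset}$ that are not identically zero. It consists of the nonzero eigenvalues of $A$ and the nonzero invariant zeros of the square nonsingular subsystems of $(A,B,\bar C)$. None of these objects depends on the noise levels.

\begin{theorem}\label{thm:noise}
Let $A$ be invertible, $(A,B)$ controllable and $(A,\bar C)$ observable.
\begin{enumerate}
\item[(1)] Up to a change of state coordinates, $(A,B,\bar C)$ is a direct sum of subsystems, one for each block. Deleting the untouched ones does not change $\rank(\bar P-P)$.
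\item[(2)] If every block is touched, then
\[
\rank(\bar P-P)\le n-\varepsilon
\]
for all noise levels, with equality outside the zero set of a nonzero polynomial in $d$.
\item[(3)] If no eigenvalue of $A$ has its reciprocal in $Z$, then $\varepsilon=0$. This condition holds for $(tA,B,\bar C)$ for all but finitely many real $t\neq0$.
\end{enumerate}
Hence $\bar P>P$ for almost all noise levels if every block is touched and $\varepsilon=0$, and for no noise levels otherwise.
\end{theorem}

\begin{proof}
1): Apart from zero rows and columns, $\bar C(zI-A)^{-1}B$ is block diagonal. The direct sum of minimal realizations of its blocks is minimal, so it is similar to $(A,B,\bar C)$. In these coordinates, $\bar\Pi$ and $F$ are block diagonal. By controllability, $\tilde C$ vanishes on the states of an untouched block. The claim follows from Lemma \ref{lem:image}.

2): Let $h$ be a gcd of the $\mu_{\cI\cJ}$ in $\mathbb R[d,z,z^{-1}]$. Suppose an irreducible factor $\psi$ of $h$ involves $d$. Since $\psi$ divides $\det L$, Gauss's lemma and \eqref{eq:fact} show that $\psi$ equals some $\phi_b$ up to a factor in $\mathbb R(z)$. By \eqref{eq:cramer}, $(\det L/\psi)H$ is polynomial in $d$, contrary to Lemma \ref{lem:block}. So $h$ is free of $d$, and \eqref{eq:expand} gives $h=\chi$ up to a unit.

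Since $F$ is invertible, Lemma \ref{lem:poles} shows that $H$ has no pole at $0$ and that $\det L$ has $n$ zeros in $\mathbb D^\circ$. By Lemma \ref{lem:mcm} and \eqref{eq:count},
\[
\rank\Delta_0=n-\sum_{\lambda\in\mathbb D^\circ}\min_{\cI,\cJ}\ord_\lambda\mu_{\cI\cJ}.
\]
The sum is always at least $\varepsilon$. By Lemma \ref{lem:gcd}, it equals $\varepsilon$ outside the zero set of a nonzero polynomial.

3): Suppose $\chi(\lambda)=0$ with $\lambda\neq0$. Then $\alpha_{\cS\cT\emptyset}(\lambda)\alpha_{\cS\cT\emptyset}(1/\lambda)=0$ whenever $|\cS|=|\cT|$. The empty sets show that some $\zeta\in\{\lambda,1/\lambda\}$ is an eigenvalue of $A$. Now $\alpha_{\cS\cT\emptyset}=\pm a\det\bar T_{\cT\cS}$. By minimality and Lemma \ref{lem:mcm}, one of these functions is nonzero at $\zeta$. It must vanish at $1/\zeta$, so $1/\zeta\in Z$. Replacing $A$ by $tA$ replaces $Z$ by $tZ$. Only finitely many $t$ satisfy $t^2\zeta\zeta'=1$ with $\zeta,\zeta'\in Z$.
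\end{proof}

\begin{remark}
In \eqref{eq:mirror}, the noise levels act as a diagonal feedback gain. The zeros of $\chi$ are therefore fixed modes in the sense of Wang and Davison \cite{wd}, and the role of connectedness parallels the single-channel controllability theorem of Corfmat and Morse \cite{cm}.
\end{remark}

\section{The Generic Effects of Redundant Sensors in Structured Networks}

We now solve Problem \ref{pr:2}. The relevant graph is the signal flow graph of \eqref{eq:mirror}.

\begin{definition}
The \emph{mirror graph} of a pattern has vertices $x_i,p_i,w_j,y_l,u_s$. Each free entry contributes the following edges:
\[
\begin{array}{lll}
A_{ij}:\ &x_j\to x_i,\ &p_i\to p_j,\\
B_{ij}:&w_j\to x_i,&p_i\to w_j,\\
\bar C_{li}:&x_i\to y_l,&y_l\to p_i,\\
\tilde C_{si}:&&u_s\to p_i.
\end{array}
\]
The edges in the left column form the \emph{network graph}. Let $\cR$ consist of the $u$-vertices and all vertices reachable from them. A \emph{family} is a possibly empty set of vertex-disjoint cycles and paths in $\cR$, where each path starts at a $u$-vertex and ends at an $x$-vertex. Its numbers of vertices of each kind are $n_x,n_p,n_w,n_y,n_u$.
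\end{definition}

Give each edge $x\to x$ the \emph{delay} $\tau=1$, each edge $p\to p$ the delay $\tau=-1$, and the other edges delay $0$. An edge carries the factor $z^{-\tau}$ in \eqref{eq:mirror}. A family enters the set of $p$-vertices as often as it leaves it, so $n_w=n_y+n_u$. Its total delay is therefore
\begin{equation}\label{eq:delay}
(n_x-n_w)-(n_p-n_y-n_u)=n_x-n_p.
\end{equation}

\begin{theorem}\label{thm:graph}
For an arbitrary pattern and $\sigma\in\{0,1\}$, let
\begin{equation}\label{eq:main}
r_\sigma=\max_{\text{families}}\,(n_x-n_p+\sigma n_u).
\end{equation}
Then $\rank\Delta_\sigma\le r_\sigma$ everywhere on $\Omega$, and equality holds generically. The number $r_\sigma$ can be computed in $O((n+q+N+m)^3)$ operations.
\end{theorem}

\begin{proof}
\textbf{Step 1: Reductions.} Fix $\tilde R$, which does not affect the rank. The set $\Omega$ is open. It is connected, because scaling $A$ down to zero preserves Assumption \ref{as:1} and the slice $A=0$ is convex. Since $\Delta_\sigma$ is analytic on $\Omega$, it has its maximal rank generically. So it suffices to prove $\rank\Delta_\sigma=r_\sigma$ almost everywhere on the nonempty open set
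\[
\Omega_0=\{(\theta,d)\in\Omega:\ \|M(z)\|_2<1\text{ for }|z|=1\}.
\]
On this set $\|A\|_2<1$.

Let $L_\cR=I-M_\cR$ be the principal submatrix of $L$ on the vertices of $\cR$ other than the $u_s$, and let $f=\det L_\cR$. No edge leaves $\cR$. Hence $f$ divides $\det L$ in $\cO=\mathbb R[\theta,d,z,z^{-1}]$, and the solution of \eqref{eq:mirror} vanishes outside $\cR$. The nonzero minors of $H$ thus have the form $\mu^\cR_{\cI\cJ}/f$, where $x_i\in\cR$ for $i\in\cI$ and $\mu^\cR_{\cI\cJ}$ is formed from $L_\cR$ as in \eqref{eq:cramer}.

\textbf{Step 2: The factors of $a$.} Write $a=\prod_ca_c$ with $a_c=\det(I-z^{-1}A_c)$, where $c$ runs over the strong components of the digraph of $A$ that contain a cycle. Each $a_c$ is irreducible in $\cO$, by the following classical argument. Its monomials in $\theta$ are the edge sets of unions of vertex-disjoint cycles. In a factorization, normalize both factors to equal $1$ at $\theta=0$. They involve disjoint sets of edges, and every product of a monomial from each occurs in $a_c$. So each cycle belongs to one factor, and cycles with a common vertex belong to the same factor. By strong connectivity, one factor is $1$.

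The $a_c^\sim$ are then irreducible too. All $a_c$ and $a_c^\sim$ are distinct and equal $1$ at $\theta=0$, so no two are associates.

\textbf{Step 3: Common factors of the minors.} Let $\psi\in\cO$ be an irreducible common factor of all $\mu^\cR_{\cI\cJ}$, including $f$. Then
\begin{equation}\label{eq:poly}
(\det L/\psi)\,H\ \text{ has entries in }\cO .
\end{equation}
By \eqref{eq:fact}, Lemma \ref{lem:block} and Gauss's lemma, either $\psi$ equals some $\phi_b$ up to a factor in $\mathbb R(\theta,z)$, or $\psi$ is free of $d$ and divides $\det L|_{d=0}=aa^\sim$. We show that $\psi$ must be some $a_c^\sim$.

Suppose first that $\psi$ corresponds to $\phi_b$. Then $f$ involves a level $\omega_j$ of $b$, so $w_j\in\cR$. Take a path from some $u_s$ to $w_j$. The $w$- and $y$-vertices on it alternate, beginning with some $w_{j'}$. Each segment between consecutive ones is a noise-to-sensor path of the network graph or its mirror image. Such a path makes the corresponding entry of $\bar T$ nonzero, so all these vertices lie in $b$. The initial segment likewise gives $\tilde T_{sj'}\not\equiv0$. Thus $b$ is touched, and \eqref{eq:poly} contradicts Lemma \ref{lem:block}.

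Suppose next that $\psi=a_c$. At $d=0$, $f$ is the product of the $a_{c'}$ whose $x$-vertices lie in $\cR$ and the $a_{c'}^\sim$ whose $p$-vertices lie in $\cR$. Hence there is a path from some $u_s$ to some $x_i$ with $i\in c$.

Expand $H_{is}$ as a formal power series in $(\theta,d)$ with coefficients in $\mathbb R[z,z^{-1}]$. It is the sum, over walks from $u_s$ to $x_i$, of the products of the edge coefficients. The sign of a term is determined by its degree in $g$, so no terms cancel. Call all variables in $(\theta,d)$ other than the entries of $A_c$ \emph{outer}, and let $\pi$ be the outer monomial of the chosen path. Follow the path by arbitrarily many turns around a cycle of $x$-vertices of $c$. These walks show that the coefficient of $\pi$ in $H_{is}$ contains arbitrarily negative powers of $z$.

On the other hand, $\det L/a_c$ becomes $\det(I-zA_c)$ when the outer variables vanish. By \eqref{eq:poly}, the coefficient of $\pi$ is then an element of $\cO$ divided by a power of $\det(I-zA_c)$. The powers of $z$ in the expansion of such a quotient are bounded below. This is a contradiction.

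\textbf{Step 4: Counting poles.} By Step 3, a gcd of the $\mu^\cR_{\cI\cJ}$ is a product of factors $\det(I-zA_c)$. On $\Omega_0$, these have no zeros in $\mathbb D$. By Lemmas \ref{lem:gcd} and \ref{lem:mcm}, almost everywhere on $\Omega_0$ the number of poles of $z^{-\sigma}H$ in $\mathbb D^\circ$ equals the number $\nu$ of zeros of $f$ there.

For $0\le t\le1$, $\det(I-tM_\cR)$ does not vanish on the unit circle. So $f$ has winding number zero, and $\nu=-\ord_0f$. The multiplicity of $0$ as a pole of $z^{-\sigma}H$ is therefore
\[
\max_{\cI,\cJ}\big(\sigma|\cJ|-\ord_0\mu^\cR_{\cI\cJ}\big)-\nu .
\]
Adding the two counts and using \eqref{eq:count},
\begin{equation}\label{eq:val}
\rank\Delta_\sigma=\max_{\cI,\cJ}\big(\sigma|\cJ|-\ord_0\mu^\cR_{\cI\cJ}\big).
\end{equation}

\textbf{Step 5: The orders at the origin.} Expand $\mu^\cR_{\cI\cJ}$, treating the two parts of each diagonal entry $1-M_{vv}$ separately. Its terms correspond to the families whose paths start at $\{u_s\}_{s\in\cJ}$ and end at $\{x_i\}_{i\in\cI}$. By \eqref{eq:delay}, the power of $z$ in a term is $n_p-n_x$. Hence \eqref{eq:val} is at most $r_\sigma$.

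Different families can give the same monomial, because the parameters of $A,B,\bar C$ each label two edges. To control cancellation, take an optimal family and let $\cS,\cT$ index its $w$- and $y$-vertices. As in \eqref{eq:expand}, the coefficient of $\omega^\cS g^\cT$ in $\mu^\cR_{\cI\cJ}$ is, up to sign, a product of two determinants. The family supplies one term of each. Within either determinant every parameter occurs at most once, so distinct terms have distinct monomials. Each determinant is thus nonzero, with order at $z=0$ at most that of the supplied term. Orders add under multiplication. It follows that $\ord_0\mu^\cR_{\cI\cJ}\le n_p-n_x$ in $\cO$, and hence for almost all $(\theta,d)$. So \eqref{eq:val} equals $r_\sigma$ almost everywhere on $\Omega_0$.

\textbf{Step 6: Computation.} To the subgraph on $\cR$, add a dummy loop of delay $0$ at every vertex, and a return edge of delay $\sigma$ from every $x$-vertex to every $u$-vertex. Deleting these edges from a cycle cover leaves a family, and every family arises in this way. By \eqref{eq:delay}, $r_\sigma$ is the maximum delay of a cycle cover. Lemma \ref{lem:eg} completes the proof.
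\end{proof}

\begin{remark}
Take $N=0$ and let $\tilde C$ be square with a free diagonal and zeros elsewhere. Then $\bar\Pi$ is a controllability Gramian, and $\cV$ is generically the controllable subspace of $(A,B)$. Formula \eqref{eq:main} for $r_1$ becomes the largest number of noise-accessible states covered by disjoint cycles and paths from noise vertices. This is Hosoe's theorem \cite{hosoe}. Computing orders of determinants by weighted matching is also classical \cite{murota}. Steps 3 and 5 are what allow it here, where the parameters are repeated.
\end{remark}

Call a path of the form $u\to p\to w\to x\to\cdots\to x$ a \emph{stem}. A \emph{component} is a weakly connected component of the network graph that contains a state.

\begin{corollary}\label{cor:full}
Consider the condition
\begin{equation}\label{eq:reach}
x_i\in\cR\quad\text{for all }i.
\end{equation}
\begin{enumerate}
\item[(1)] $\bar P>P$ generically if and only if \eqref{eq:reach} holds and $\grank A=n$.
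\item[(2)] $\bar\Pi>\Pi$ generically if and only if \eqref{eq:reach} holds and the $x$-vertices can be covered by disjoint stems and cycles of $x$-vertices.
\item[(3)] Suppose that, in the network graph, every state is reachable from a noise vertex and has a path to an original sensor. Then \eqref{eq:reach} holds if and only if every component has a state that is read by a redundant sensor.
\end{enumerate}
\end{corollary}

\begin{proof}
Every family has $n_x\le n$ and $n_p\ge n_u$. So $r_0=n$ exactly when some family has $n_x=n$ and $n_p=0$. Such a family is a cycle cover of the digraph of $A$ inside $\cR$, which proves (1). Similarly, $r_1=n$ exactly when some family has $n_x=n$ and $n_p=n_u$. Its paths are then stems and its cycles contain only $x$-vertices, which proves (2).

For (3), a path from $x_i$ to a sensor, followed by its mirror image, leads from $x_i$ to $p_i$. The mirror image of a path from a noise vertex to $x_i$, followed by that path, leads from $p_i$ to $x_i$. Every network edge has a reversed mirror edge. Hence each component, together with its $p$-vertices, is strongly connected. It can be entered only from a $u$-vertex.
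\end{proof}

The hypothesis of (3) follows from structural controllability and observability \cite{lin}. So in a weakly connected network that generically satisfies the assumptions of \cite{ren}, a single redundant sensor at any state generically gives $\bar P>P$. The plant need not be observable from that sensor.

The next theorem shows that using the same parameters at every time costs no rank. It is a filtering counterpart of Poljak's theorem \cite{poljak}.

\begin{theorem}\label{thm:tv}
Let the free entries, the noise levels and $\tilde R$ in \eqref{eq:model} vary arbitrarily with time, and let the initial state be known. At every time, the prior gap has rank at most $r_0$ and the posterior gap has rank at most $r_1$.
\end{theorem}

\begin{proof}
Let the current time be $0$, so that measurements are available at times $t\le\sigma-1$. Stack all variables over the finite horizon, using bold letters. Let $\mathbf A$ carry the state matrices on its block subdiagonal. The covariance of $\mathbf x$ is
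\[
\boldsymbol\Sigma=(I-\mathbf A)^{-1}\mathbf B\mathbf W\mathbf B^T(I-\mathbf A^T)^{-1},
\]
and
\[
\operatorname{Cov}(\mathbf x,\tilde{\mathbf y}\mid\bar{\mathbf y})=(I+\boldsymbol\Sigma\mathbf G_0)^{-1}\boldsymbol\Sigma\tilde{\mathbf C}^T .
\]
Let $Y$ be the block row of time $0$. The gap is $Y\operatorname{Cov}(\tilde{\mathbf y}\mid\bar{\mathbf y})^{-1}Y^T$, so it suffices to bound $\rank Y$.

The displayed cross-covariance is the solution map $\mathbf u\mapsto\mathbf x$ of the stacked form of \eqref{eq:mirror}, with $\mathbf A,\mathbf A^T$ in place of $z^{-1}A,zA^T$. Its graph has an edge $(v,t)\to(v',t+\tau)$ for each edge $v\to v'$ of delay $\tau$, within the horizon. For small parameters, the entries of $Y$ are convergent sums over walks from $(u_s,t)$, $t\le\sigma-1$, to $(x_i,0)$. If $\cR$ contains no $x$-vertex, then $Y=0$.

Otherwise, apply Lemma \ref{lem:eg} to the graph of Step 6 and take optimal $t_v^\pm$. The dummy loops give $t_v^-\le t_v^+$. Thus
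\[
\mathcal X=\{(v,t):v\in\cR,\ t_v^-<t\le t_v^+\}
\]
has $r_\sigma$ elements. Shift all $t_v^\pm$ by one constant so that the largest $t_v^-$ over $x$-vertices is $-1$. The return edges then give $t^+_{u_s}\ge\sigma-1$.

Consider a walk that starts at $(u_s,t)$ with $t\le\sigma-1$ and avoids $\mathcal X$. It satisfies $t\le t_v^-$ at its first vertex. If this holds at $(v,t)$, then $t+\tau\le t^+_{v'}$ at the next vertex, and avoiding $\mathcal X$ forces $t+\tau\le t^-_{v'}$. So the walk never reaches any $(x_i,0)$.

Every walk contributing to $Y$ therefore meets $\mathcal X$. Splitting the walks at their first visit factors $Y$ through a space of dimension at most $r_\sigma$. The minors of $Y$ are rational in the parameters, so the bound extends from small parameters to all of them.
\end{proof}

\section{The Optimal Placement of Redundant Sensors}

Let $m^*$ be the minimum in Problem \ref{pr:3}. For a component $\kappa$, let $n_\kappa$ be its number of states and $A_\kappa$ the corresponding block of $A$.

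\begin{theorem}\label{thm:place}
Let $(A,B)$ be structurally controllable.
\begin{enumerate}
\item[(1)] If every state has a path to an original sensor, in particular if $(A,\bar C)$ is structurally observable, then
\begin{equation}\label{eq:mstar}
m^*=\sum_\kappa\max\{1,\ n_\kappa-\grank A_\kappa\},
\end{equation}
and an optimal placement is found by bipartite matching.
\item[(2)] Without this hypothesis, computing $m^*$ is NP-hard, even if $N=0$, $B$ is diagonal and every state has a self-loop.
\end{enumerate}
\end{theorem}

\begin{proof}
1): With single-state sensors the components do not interact, so assume there is only one. At least one sensor is needed. A cover as in Corollary \ref{cor:full}(2) with $k$ stems contains $n-k$ edges $x\to x$ with distinct heads and distinct tails. Hence $\grank A\ge n-k$. Each stem uses its own sensor, which proves the lower bound.

For the upper bound, take a maximum matching between the rows and columns of $A$. Structural controllability gives $\grank[A\ B]=n$, so augmenting paths extend it to a matching of all rows of $[A\ B]$. Matched columns stay matched. Thus exactly $n-\grank A$ rows are matched to columns of $B$. The matched edges cover the states by disjoint cycles and by paths $w_j\to x_i\to\cdots$. Place a sensor at the first state $x_i$ of each such path, and prefix the path by $u\to p_i\to w_j$. This gives disjoint stems. If there are no paths, place one sensor anywhere. Parts (2) and (3) of Corollary \ref{cor:full} give $\Delta_1>0$ generically.

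2): Take an instance of the NP-hard set cover problem \cite{karp}, with nonempty sets whose union is the ground set. Create a state for each element $e$ and each set $S$. Give every state a self-loop and its own noise channel, and add $x_e\to x_S$ whenever $e\in S$. The loops cover all states, so only \eqref{eq:reach} matters. The vertex $x_e$ lies in $\cR$ exactly when $p_e$ does, that is, when a sensor sits at $e$ or at a set containing $e$. If all $x_e$ lie in $\cR$, so do all $x_S$. A sensor at an element can be moved to a set containing it. Hence $m^*$ is the size of a minimum cover.
\end{proof}

\begin{remark}
The sensors in (1) sit at states that a maximum matching of $A$ leaves without an incoming edge. These are the driver nodes of structural controllability \cite{liu}, whereas structural observability calls for the states left without an outgoing edge. For overall improvement, a redundant sensor has to read the noise where it enters.
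\end{remark}

\section{Illustrative Examples}

All the calculations below are exact.

\subsection{Accidental and persistent failures}

The example of \cite{ren} has $A=\diag(0.9,1.1)$, $B=I$, and original sensors $[1,0]$, $[0,1]$, $[1,1]$, $[1,-1]$ with equal noise levels. Adding copies of $[3,0]$ leaves the second state unimproved. There is one block, it is touched, and $\cS=\cT=\{1,2\}$ shows that $\chi=1$. By Theorem \ref{thm:noise}, this failure is an accident of the noise levels. Indeed, $H=\Phi^{-1}\tilde C^T$ with
\[
\Phi=G_0+(I-zA^T)W^{-1}(I-z^{-1}A),
\]
so that $H_{21}=-3(g_3-g_4)/\det\Phi$. Since $\det\Phi=\det L/\det W$ has two zeros in $\mathbb D^\circ$, one has $\bar P>P$ whenever $g_3\ne g_4$.

In contrast, let $A=\diag(1/2,1/3)$, $B=[1,1]^T$ and $\tilde C=\bar C=[-9,10]$. Then
\[
\bar C(zI-A)^{-1}B=\frac{z-2}{(z-1/2)(z-1/3)}.
\]
The zero $2$ is the reciprocal of the pole $1/2$, and $\chi=z-1/2$. Duplicating the sensor fails to give $\bar P>P$ at any noise level.

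\subsection{Chains}

Consider the chain $x_1\to\cdots\to x_n$, with independent noise at every state and self-loops at a set $\mathcal L$ of states. The original sensor reads $x_n$ and the redundant sensor reads $x_i$. Give $x_j,p_j,w_j$ height $j$, give $y$ height $n$, and give $u$ height $i$. Except on loops, the delay of an edge is its change in height. A path ending at $x_j$ therefore contributes $j-i+1$ to $r_1$, and it covers $x_i,\dots,x_j$ if $j\ge i$. The only cycles that contribute positively are the $x$-loops. Hence
\[
r_1=n-i+1+|\mathcal L\cap\{1,\dots,i-1\}| .
\]
Without loops, duplicating the original sensor improves one direction, and only a sensor at $x_1$ improves all of them. With loops everywhere, any location generically improves all of them.

The original sensors also affect the rank. Take the chain without loops, with $n\ge3$, noise only at $x_1$, and the redundant sensor at $x_n$. Every cycle and every path of a family passes through the single noise vertex, so a family has at most one member. If the original sensor reads only $x_n$, then $r_1=1$. If it reads a combination of $x_1$ and $x_n$, the cycle
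\[
w\to x_1\to\cdots\to x_n\to y\to p_1\to w
\]
is optimal and $r_1=n-1$.

\section{Conclusion}

This paper has determined how many directions redundant sensors improve, for almost all noise levels of a fixed minimal plant with invertible state matrix, and for generic parameters of an arbitrary pattern. In the second setting, the answer is a maximum-weight matching problem on the mirror graph. It leads to a closed-form optimal placement for structurally controllable and observable networks. The results concern rank and give no lower bound on the size of the improvement. Patterns with additional parameter constraints, such as symmetric couplings, are left for future work.

\end{document}
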